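# Nested-SGDA: The Optimal Number of Rounds for Federated Stochastic Multi-Level Compositional Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The best known method for federated multi-level compositional nonconvex–PL minimax optimization uses $O(\kappa^{3/2}/N\epsilon^3)$ samples per worker and $O(\kappa/\epsilon^2)$ communication rounds. We determine the optimal number of rounds, up to constant factors, for every number of workers $N$ and every local sample budget. When the workers share a distribution, linear speedup takes $\Theta(N\sqrt\kappa/\epsilon)$ rounds, which for fixed $N$ is the square root of the previous bound. When they are heterogeneous, it takes $\Theta(\kappa/\epsilon^2)$ rounds. The upper bounds come from one smoothed algorithm that exchanges only vectors. The lower bounds hold for randomized protocols with unlimited messages, even if every sample function is smooth and the noise is bounded. Under the two-sided PL condition, we reduce the rounds needed for linear speedup at high accuracy from $O(\epsilon^{-1/2})$ to three.

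## 1. Introduction

Deep AUC maximization and risk-averse learning lead to minimax problems in which the primal variable passes through several nested expectations. Zhang, Souvenir & Gao (2026) studied such problems in the federated nonconvex–PL (NC-PL) setting. Their algorithm, LS²MC-GDA, achieves linear speedup with $O(\kappa/\epsilon^2)$ rounds. Its stagewise variant for the two-sided PL (PL-PL) setting needs $O(\epsilon^{-1/2})$ rounds, which they attribute to the bias of compositional gradients.

These guarantees do not show how much communication the problem itself requires. Existing stochastic minimax lower bounds do not settle this either. They concern one machine, and their sample functions are smooth only in mean square, whereas LS²MC-GDA assumes that every sample is smooth. We therefore ask:

**If each of $N$ workers draws $\tau$ samples between communications, how many rounds does the best possible algorithm need?**

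Our contributions are the following.

- We answer this question for all $N$ and $\tau$, with no logarithmic gap (Theorem 3.6). The sample complexity of LS²MC-GDA is optimal. For identical workers, however, the number of samples between communications can be squared without losing linear speedup.
- We construct hard NC-PL instances whose individual samples are smooth and whose noise is bounded. One construction covers every regime, from a single worker to unlimited parallelism.
- We show that three rounds suffice under the PL-PL condition, and we improve the leading sample term from $\kappa^6/N\epsilon$ to $\kappa^2/N\epsilon$ (Theorem 3.8).

## 2. Related Work

**Compositional and Federated Minimax Optimization.** Nested variance reduction gives the $O(\epsilon^{-3})$ rate for multi-level minimization (Zhang & Xiao, 2021; Jiang et al., 2022). Tarzanagh et al. (2023) and Gao (2024) treat federated versions, the latter by tracking Jacobian-vector products, as we do. Our smoothing step and potential function come from Zhang et al. (2020) and Yang et al. (2022). Shen et al. (2024) brought them to federated learning.

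**Intermittent Communication.** Woodworth et al. (2021) determined the complexity of smooth convex optimization with identical workers, up to logarithms. For nonconvex minimization, Murata & Suzuki (2021) and Patel et al. (2022) combine local recursive estimators with periodic corrections. Our estimator follows that design, which builds on Fang et al. (2018). The upper bound of Patel et al. contains a term $1/(R\sqrt\tau)$ after $R$ rounds, whereas their lower bound has $1/(R\tau)$. The case $\kappa=1$ of our theorem shows that the former is necessary to outperform a single worker.

**Lower Bounds.** We use the gated chains of Carmon et al. (2020), and we localize noise at one link as in Arjevani et al. (2023). Yue et al. (2023) built hard PL chains. Pan & Li (2026) inserted scaled dual chains with terminal gates into a primal chain, proving an $\Omega(\kappa/\epsilon^2)$ bound for deterministic NC-PL methods. We adopt that architecture.

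We also use the quadratic coupling of Zhang, Wu & Yang (2026) and Song & Xu (2026). The former prove $\Omega(\min\{\kappa\epsilon^{-4},\kappa^{3/2}\epsilon^{-3}\})$ for zero-respecting single-machine methods on mean-square-smooth, strongly concave problems. Hiding signs in biased coins is classical (Agarwal et al., 2012).

*Table 1.* Leading terms for small $\epsilon$. The target is $\epsilon$-stationarity for NC-PL and an objective gap of $\epsilon$ for PL-PL. Rounds are those needed at the stated sample complexity.

| Algorithm | Setting | Samples per worker | Rounds |
|---|---|---|---|
| FESS-GDA (Shen et al., 2024) | NC-PL, no composition | $O(\kappa^2/N\epsilon^4)$ | $O(\kappa/\epsilon^2)$ |
| LS²MC-GDA | NC-PL | $O(\kappa^{3/2}/N\epsilon^3)$ | $O(\kappa/\epsilon^2)$ |
| Corollary 3.7 | NC-PL, identical | $\Theta(\kappa^{3/2}/N\epsilon^3)$ | $\Theta(N\sqrt\kappa/\epsilon)$ |
| Theorem 3.6 | NC-PL, heterogeneous | $\Theta(\kappa^{3/2}/N\epsilon^3)$ | $\Theta(\kappa/\epsilon^2)$ |
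| Stagewise-LSMC-GDA | PL-PL | $O(\kappa^6/N\epsilon)$ | $O(\epsilon^{-1/2})$ |
| Theorem 3.8 | PL-PL, identical | $O(\kappa^2/N\epsilon)$ | $3$ |

## 3. Optimal Federated Multi-Level Compositional Minimax Optimization

### 3.1. Problem Setup

We consider

$$\min_x\max_y\ \phi(x,y):=f\big(x,\ g_K\circ\cdots\circ g_1(x),\ y\big),\tag{1}$$

where $g_k=\frac1N\sum_{i=1}^N\mathbb E_{\xi\sim\mathcal D_i}g_k(\cdot;\xi)$ and $f=\frac1N\sum_{i=1}^N\mathbb E_{\xi\sim\mathcal D_i}f(\cdot;\xi)$. The workers are *identical* if all $\mathcal D_i$ coincide. In the *heterogeneous* case the $\mathcal D_i$ are arbitrary. Write $\mathcal L(x)=\max_y\phi(x,y)$ and $\mathcal L^*=\inf\mathcal L$.

Problem (1) contains the problem of Zhang, Souvenir & Gao (2026) when the workers are identical or $K=1$. Their consensus estimate, Lemma C.11, has no heterogeneity term, so identical workers are the natural point of comparison. As in their Eq. (12), the objective may depend directly on $x$.

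**Assumption 3.1. [Smooth samples]** For some $L\ge1$, every $g_k(\cdot;\xi)$ is $L$-Lipschitz and $L$-smooth. Every $f(\cdot;\xi)$ is $L$-smooth, and is $L$-Lipschitz in its middle argument. The objective is scaled so that $\phi$ is $1$-smooth.

**Assumption 3.2. [Bounded variance]** On each worker, $g_k(\cdot;\xi)$, $\nabla g_k(\cdot;\xi)$ and $\nabla f(\cdot;\xi)$ have variance at most $\sigma^2$, where $\sigma>0$.

**Assumption 3.3. [PL condition]** The maximum over $y$ is attained, and $\mathcal L(x)-\phi(x,y)\le\frac\kappa2\|\nabla_y\phi(x,y)\|^2$, where $\kappa\ge1$.

**Assumption 3.4. [Initialization]** $[\mathcal L(0)-\mathcal L^*]+[\mathcal L(0)-\phi(0,0)]+\|\nabla_x\phi(0,0)\|^2\le\Delta$.

**Definition 3.5. [Protocols]** A protocol has $R\ge1$ rounds of $\tau$ local steps. In one step, a worker draws a fresh sample, queries values and first derivatives of its sample functions, and discards the sample. Queries may be adaptive, and their number may be any polynomial in the dimension. After each round the workers may share everything they know. Randomization and computation are unrestricted.

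We write $R^*$ for the least $R$ such that some protocol guarantees $\mathbb E\|\nabla\mathcal L(x_{\rm out})\|^2\le\epsilon^2$ on all instances, in all dimensions. Constants in upper bounds depend only on $K$ and $L$. Constants in lower bounds are absolute.

### 3.2. Revisiting Current Methods: What One Round Can Buy

Two quantities govern the problem:

$$T=\frac{\kappa\Delta}{\epsilon^2},\qquad n=\frac{\sqrt\kappa\,\sigma}{\epsilon}.$$

Exact smoothed descent ascent takes about $T$ steps, and estimating one dual gradient accurately enough takes about $n^2$ samples. In terms of $\kappa$, $\epsilon$ and $N$, LS²MC-GDA uses $\tau\approx n/N$ and $R\approx T$. Each of its rounds therefore makes the progress of one exact step.

A worker with $\tau$ samples can instead take $\sqrt\tau$ full steps, using $\sqrt\tau$ gradient differences per step. The other workers need only correct its accumulated error. Our lower bound shows that this factor $\sqrt\tau$ cannot be improved.

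### 3.3. Nested-SGDA

To correct all levels at once, we treat the intermediate values and adjoints as variables. Let $u=(h_1,\dots,h_K,\lambda_K,\dots,\lambda_1)$, $h_0=x$ and $\mathbf s=(x,y,u)$. With $\nabla g$ denoting a transposed Jacobian, define $V(\mathbf s;\xi)$ by

$$\begin{aligned}
V_x&=\nabla_xf(x,h_K,y;\xi)+\nabla g_1(x;\xi)\lambda_1,&V_y&=\nabla_yf(x,h_K,y;\xi),\\
V_{h_k}&=g_k(h_{k-1};\xi),&V_{\lambda_K}&=\nabla_hf(x,h_K,y;\xi),\\
V_{\lambda_k}&=\nabla g_{k+1}(h_k;\xi)\lambda_{k+1}\quad(k<K).
\end{aligned}$$

Let $\Pi$ project each $\lambda_k$ onto the ball of radius $L^K$, and let $[\,\cdot\,]_b$ denote an average over $b$ fresh samples. The large constant $A$ and the small constant $\eta$ depend only on $K$ and $L$.

---

**Algorithm 1** Nested-SGDA

**Require:** $(x_0,y_0,z_0)$, horizon $I$, $\gamma\in[0,\frac1{128\kappa}]$, accuracy $\delta$, periods $p\mid q$. Set $B=\lceil\sigma/\delta\rceil^2$.

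1. Starting from $u=0$, repeat $u\leftarrow\Pi[V_u(x_0,y_0,u;\xi)]_B$ a total of $2K$ times. Call the result $u_0$.
2. For $t=0,\dots,I-1$, compute
$$v_t=\begin{cases}[V(\mathbf s_t;\xi)]_B&q\mid t\quad\text{(all workers)},\\ v_{t-p}+[V(\mathbf s_t;\xi)-V(\mathbf s_{t-p};\xi)]_{Apq}&p\mid t,\ q\nmid t\quad\text{(all workers)},\\ v_{t-1}+[V(\mathbf s_t;\xi)-V(\mathbf s_{t-1};\xi)]_{Ap}&p\nmid t\quad\text{(worker 1)}.\end{cases}$$
Worker 1 then updates
$$\begin{aligned}x_{t+1}&=x_t-\eta\big(v_t^x+2(x_t-z_t)\big),&y_{t+1}&=y_t+\tfrac\eta4v_t^y,\\ z_{t+1}&=z_t+\eta\gamma(x_t-z_t),&u_{t+1}&=\Pi v_t^u.\end{aligned}$$
3. Return $(x_t,y_t,z_t)$ for a uniformly random $t<I$.

---

Shared batches are rounded up to a multiple of $N$ and divided equally. Each sample is evaluated at most twice, and no Jacobian is transmitted.

**Theorem 3.6.** *Given Assumptions 3.1–3.4, suppose that $n\ge C_*$ and $T\ge C_*(\kappa^{5/2}+\kappa n)$, where $C_*$ is an absolute constant. Both conditions hold for all sufficiently small $\epsilon$. For identical workers and all $N,\tau\ge1$,*

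$$R^*=\Theta\left(1+T\min\left\{\frac n\tau,\ \frac1{\sqrt\tau}+\frac n{N\tau}\right\}\right).\tag{2}$$

*For heterogeneous workers and all $N\ge2$, $\tau\ge1$,*

$$R^*=\Theta\left(T\Big(1+\frac n{N\tau}\Big)\right).\tag{3}$$

*Two consecutive runs of Algorithm 1 attain these bounds. The lower bounds need only $n\ge C_*$ and $T\ge C_*(\kappa+n)$. They remain valid for the weaker target $\mathbb E\|\nabla\mathcal L(x_{\rm out})\|\le\epsilon$, and for noise bounded by $\sigma$ almost surely.*

Equation (2) describes three regimes.

| Samples per round | Optimal rounds | Speedup over one worker |
|---|---|---|
| $\tau\le n^2/N^2$ | $Tn/(N\tau)$ | $N$ |
| $n^2/N^2\le\tau\le n^2$ | $T/\sqrt\tau$ | $n/\sqrt\tau$ |
| $\tau\ge n^2$ | $1+Tn/\tau$ | constant, for every $N$ |

**Corollary 3.7.** *Under the conditions of Theorem 3.6, $N\le n$ identical workers can find an $\epsilon$-stationary point with*

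$$O\Big(\frac{\kappa^{3/2}\Delta\sigma}{N\epsilon^3}\Big)\ \text{samples each},\qquad O\Big(\frac{N\sqrt\kappa\,\Delta}{\sigma\epsilon}\Big)\ \text{rounds}.$$

*Conversely, let $s$ exceed an absolute constant. For any $N$, a successful protocol using at most $Tn/s$ samples per worker needs $\Omega(s\sqrt\kappa\Delta/\sigma\epsilon)$ rounds.*

*Proof.* For the first claim, take $\tau=\lceil n^2/N^2\rceil$. For the second, $\tau R\le Tn/s$ excludes the first branch of the minimum in (2). Hence $R\ge cT/\sqrt\tau$, which gives $R\ge c^2T^2/(\tau R)\ge c^2sT/n$. $\square$

**Technical Challenges.** The main difficulties lie in the lower bound.

1. The usual construction reveals a coordinate on a rare event. Those rare samples have large curvature, and a lucky worker can advance several links. We instead give every sample a weakly correlated copy of a secret direction.
2. The dual problem must be globally PL for every $x$, although its secret terms must saturate to resist large queries. We use a radial penalty whose gradient cannot cancel the chain gradient.
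3. The noise must remain bounded and smooth across an arbitrarily long chain, including where a dual block switches off.

**Proof Sketch.** Appendix A bounds the estimation error by the movement of the iterates, then absorbs that movement into the descent of the smoothed potential. Appendix B constructs, for each $S\lesssim n^2$, a chain of $\Omega(T/\sqrt S)$ secrets. Each secret is invisible until its predecessor is found, and $S$ samples then fail to locate it. The choices $S=\tau$ and $S\approx n^2$ give all three regimes.

### 3.4. Stagewise Variant

The two-sided PL condition implies $\mathcal L(x)-\mathcal L^*\le\frac\kappa2\|\nabla\mathcal L(x)\|^2$ (Yang et al., 2020). We need only this consequence. One worker first reaches accuracy $N\epsilon$ by restarting Algorithm 1. All workers then measure $V$ at that point, and the first worker finishes alone.

**Theorem 3.8.** *Given Assumptions 3.1–3.4 and the inequality above, identical workers can achieve $\mathbb E\mathcal L(x_{\rm out})-\mathcal L^*\le\epsilon$ in three rounds with*

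$$\tau=O\Big(\frac{\kappa^2\sigma^2}{N\epsilon}+\kappa^4N^2+\kappa^2\log\big(2+\Delta/\epsilon\big)\Big).$$

*Remark 3.9.* The first term dominates as $\epsilon\to0$. Compositional bias therefore does not force the number of rounds to grow with the accuracy.

## 4. Conclusion

At fixed depth, we have determined the round complexity of problem (1) in $\kappa$, $\Delta$, $\sigma$, $\epsilon$, $N$ and $\tau$. The hard instances use only the direct dependence of $f$ on $x$, so composition changes the complexity by at most a constant factor. We have not optimized the dependence of that factor on $K$. Our model excludes repeated passes over stored samples, and our upper bounds do not cover distinct private chains averaged only at their last level.

## A. Appendix: Upper Bounds

Here $C$ denotes constants depending only on $K$ and $L$. We use the following standard consequences of smoothness and the PL condition (Karimi et al., 2016; Nouiehed et al., 2019):

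- Some maximizer $y^*$ satisfies $\|y-y^*\|\le\kappa\|\nabla_y\phi(x,y)\|$.
- $\nabla\mathcal L(x)=\nabla_x\phi(x,y^*)$ for every maximizer $y^*$.
- $\mathcal L$ is $2\kappa$-smooth.

### A.1. Smoothed Properties

Define

$$F=\phi(x,y)+\|x-z\|^2,\qquad d(y,z)=\min_xF,\qquad P(z)=\min_x\{\mathcal L(x)+\|x-z\|^2\}.$$

Both minimizations are $1$-strongly convex. Call their solutions $\hat x$ and $x^*$. Write $\nabla F=(F_x,F_y)$, and set

$$W=(F-d)+(P-d),\qquad\Psi=W+P,\qquad\mathcal G=\|\nabla F\|^2+\gamma\|x-z\|^2.$$

Strong convexity gives $\frac12\|x-\hat x\|^2\le F-d\le\frac12\|F_x\|^2$. Since $F(x^*,y,z)\le P$, it also gives

$$\tfrac12\|\hat x-x^*\|^2\le P-d\le\mathcal L(\hat x)-\phi(\hat x,y)\le\tfrac\kappa2(\|F_y\|+\|F_x\|)^2\le\kappa\|\nabla F\|^2.\tag{4}$$

Consequently $\Psi\ge\mathcal L^*$ and

$$\|x-x^*\|^2\le4W\le8\kappa\|\nabla F\|^2.\tag{5}$$

At the origin, $P\le\mathcal L(0)$ and $d\ge\phi(0,0)-\frac12\|\nabla_x\phi(0,0)\|^2$, so $\Psi-\mathcal L^*\le\Delta$.

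**Lemma A.1.** *Let $e_t=(v_t^x,v_t^y)-\nabla\phi(x_t,y_t)$. If $\eta$ is below an absolute constant, then*
$$\Psi_{t+1}\le\Psi_t-\tfrac\eta{32}\mathcal G_t+C\eta\|e_t\|^2.$$

*Proof.* The maps $\hat x$ and $x^*$ are Lipschitz with absolute constants. By the envelope theorem, $\Psi$ is smooth with an absolute constant, and

$$\nabla_x\Psi=F_x,\qquad\|\nabla_y\Psi+F_y\|\le2\|F_x\|,\qquad\nabla_z\Psi=2(z-x)+4(\hat x-x^*).$$

The inner product of $\nabla\Psi$ with the exact direction $(-F_x,F_y/4,\gamma(x-z))$ is at most

$$-\|F_x\|^2-\tfrac14\|F_y\|^2+\tfrac12\|F_x\|\|F_y\|-\gamma\|x-z\|^2+4\gamma\|\hat x-x^*\|^2.$$

By (4) and $\gamma\kappa\le1/128$, this is at most $-\mathcal G/16$. The error adds at most $\mathcal G/64+C\|e_t\|^2$. The second-order remainder of the step is at most $C\eta^2(\mathcal G+\|e_t\|^2)$. $\square$

### A.2. Federated Properties

Let $V(\mathbf s)$ be the mean of $V(\mathbf s;\xi)$ over samples and workers. When $\|\lambda_k\|\le L^K$ for all $k$, every sample field is $C$-Lipschitz, and its variance on each worker is at most $C\sigma^2$.

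Each of the $2K$ components of $V_u$ depends only on $(x,y)$ and on earlier components of $u$. Thus $u=V_u(x,y,u)$ has a unique solution $u^*(x,y)$, which is $C$-Lipschitz and is fixed by $\Pi$. By the chain rule, $(V_x,V_y)(x,y,u^*)=\nabla\phi(x,y)$. Induction over the components shows that Step 1 gives $\mathbb E\|u_0-u^*(x_0,y_0)\|^2\le C\delta^2$.

**Lemma A.2.** *Suppose $\mathbb E\|u_0-u^*(x_0,y_0)\|^2\le CI\delta^2$. For suitable constants $A,\eta$ and every $I'\le I$,*

$$\mathbb E\Psi_{I'}+\frac\eta{64}\sum_{t<I'}\mathbb E\mathcal G_t\le\mathbb E\Psi_0+CI\delta^2.$$

*Proof.* Put $r_t=u_t-u^*(x_t,y_t)$ and $m_t=\|(x_{t+1},y_{t+1})-(x_t,y_t)\|$. Define the finite sums

$$\mathsf E=\sum_{t<I'}\mathbb E\|v_t-V(\mathbf s_t)\|^2,\qquad\mathsf M=\sum_{t<I'}\mathbb Em_t^2,\qquad\mathsf R=\sum_{t\le I'}\mathbb E\|r_t\|^2.$$

Unroll $v_t-V(\mathbf s_t)$ to the latest multiple of $q$. The resulting centered increments are orthogonal. The initial batch has variance at most $C\delta^2$. A shared correction at time $j$ has variance at most

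$$\frac C{Apq}\mathbb E\|\mathbf s_j-\mathbf s_{j-p}\|^2\le\frac C{Aq}\sum_{i=j-p}^{j-1}\mathbb E\|\mathbf s_{i+1}-\mathbf s_i\|^2,$$

and it affects at most $q$ indices $t$. A local correction at time $j$ has variance at most $\frac C{Ap}\mathbb E\|\mathbf s_j-\mathbf s_{j-1}\|^2$, and it affects at most $p$ indices. Since $\|\mathbf s_{t+1}-\mathbf s_t\|\le Cm_t+\|r_t\|+\|r_{t+1}\|$, we obtain

$$\mathsf E\le CI\delta^2+\tfrac CA(\mathsf M+\mathsf R).$$

For the $i$-th component of $r_{t+1}$,

$$\|r_{t+1}^i\|\le\|v_t-V(\mathbf s_t)\|+C\sum_{j<i}\|r_t^j\|+Cm_t.$$

Squaring, summing over $t$ and inducting on $i$ gives $\mathsf R\le C(I\delta^2+\mathsf E+\mathsf M)$. For large $A$, these two estimates imply

$$\sum_{t<I'}\mathbb E\|e_t\|^2\le C(\mathsf E+\mathsf R)\le C_1(I\delta^2+\mathsf M),$$

with $C_1$ independent of $\eta$. Finally, $m_t^2\le2\eta^2(\mathcal G_t+\|e_t\|^2)$. For small $\eta$, the error sum is therefore at most $2C_1I\delta^2+4C_1\eta^2\sum_t\mathbb E\mathcal G_t$. Summing Lemma A.1 completes the proof. $\square$

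**Lemma A.3.** *Let $\varrho(n)$ be the factor multiplying $T$ in (2) or (3), according to the setting. With $n'=\lceil\sigma/\delta\rceil$, a run takes $O(1+(I+n')\varrho(n'))$ rounds for suitable $p,q$.*

*Proof.* For identical workers, worker 1 may draw every batch itself, with $p=q=n'$. It then uses $O((I+n')n')$ samples. This proves the bound with the first branch of the minimum.

The second branch matters only when $\tau<n'^2$. Take $p=\lceil\sqrt\tau\rceil$ and $q=p\lceil n'/p\rceil\le3n'$. A block of $p$ steps takes $O(1+pq/N\tau)$ rounds. A full batch takes $O(1+n'^2/N\tau)$ rounds. There are $O(1+I/p)$ blocks and $O(1+I/n')$ full batches, including Step 1. The total is $O\big((I+n')(\tau^{-1/2}+n'/N\tau)\big)$.

For heterogeneous workers, take $p=1$ and $q=n'$. Every batch is then shared, so every increment is unbiased for the averaged field. The same count gives $O\big((I+n')(1+n'/N\tau)\big)$. $\square$

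### A.3. Proof of the Upper Bounds in Theorem 3.6

First run Algorithm 1 from the origin with $I=\lceil T\rceil$, $\gamma=1/(128\kappa)$ and $\delta=\epsilon/\sqrt\kappa$. Lemma A.2 gives $\mathbb E\mathcal G=O(\epsilon^2/\kappa)$ at the output. By (5), both $\mathbb EW$ and $\mathbb E\|x^*-z\|^2$ are $O(\epsilon^2)$.

Run it again from this point with $I=\lceil\kappa^2\rceil$, $\gamma=0$ and $\delta=\epsilon/\kappa$. Now $z$, $x^*$ and $P$ stay fixed. Lemma A.2 gives $\mathbb E\|\nabla F\|^2=O(\epsilon^2/\kappa^2)$ and $\mathbb EW=O(\epsilon^2)$ at the output. Since

$$\|\nabla\mathcal L(x)\|\le\|F_x\|+2\|x-x^*\|+2\|x^*-z\|+\kappa\|F_y\|,$$

we obtain $\mathbb E\|\nabla\mathcal L(x)\|^2=O(\epsilon^2)$.

We have $\varrho(\sqrt\kappa n)\le\sqrt\kappa\varrho(n)$. By Lemma A.3, the two runs therefore take $O(1+(T+\kappa^{5/2}+\kappa n)\varrho(n))$ rounds. Rescaling $\epsilon$ by a constant finishes the proof. $\square$

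### A.4. Proof of Theorem 3.8

Use $\gamma=1/(128\kappa)$ throughout. Since $\nabla\mathcal L(x^*)=2(z-x^*)$, the primal PL inequality gives $P-\mathcal L^*\le3\kappa\|x^*-z\|^2$. Smoothness gives $\mathcal L(x)\le P+(\kappa+1)\|x-x^*\|^2$. With (5), these yield

$$\max\{\Psi,\mathcal L(x)\}-\mathcal L^*\le C\kappa^2\mathcal G.\tag{6}$$

*Round 1.* By (6) and Lemma A.2, a run with a sufficiently large horizon $I=O(\kappa^2)$ satisfies

$$\mathbb E\Psi_{\rm out}-\mathcal L^*\le\tfrac14(\mathbb E\Psi_0-\mathcal L^*)+C\kappa^2\delta^2.$$

Worker 1 performs such runs alone, with $\delta_j^2=2^{-j}\Delta/\kappa^2$ for $j=1,\dots,j_*$. Here $j_*\ge0$ is the least integer with $2^{-j_*}\Delta\le N\epsilon$. Afterwards $\mathbb E\Psi-\mathcal L^*=O(N\epsilon)$. With $n_j=\lceil\sigma/\delta_j\rceil$, the number of samples is

$$\sum_jO\big((\kappa^2+n_j)n_j\big)=O\Big(\frac{\kappa^2\sigma^2}{N\epsilon}+\kappa^4+\kappa^2\log(2+\Delta/\epsilon)\Big).$$

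The final run has $\delta=\sqrt\epsilon/\kappa$ and $I=p=q=\lceil\kappa^2N\rceil$. Worker 1 performs its Step 1 with the smaller batch size $\lceil\sigma^2/N\delta^2\rceil$. The squared error $O(N\delta^2)$ meets the hypothesis of Lemma A.2. Worker 1 then broadcasts $\mathbf s_0$.

*Round 2.* All workers compute $v_0$, using $O(1+\kappa^2\sigma^2/N\epsilon)$ samples each.

*Round 3.* Worker 1 completes the run with $O(I^2)$ samples. Lemma A.2 gives $\mathbb E\mathcal G=O(N\epsilon/I+\delta^2)=O(\epsilon/\kappa^2)$. Apply (6) and rescale $\epsilon$. $\square$

## B. Appendix: Lower Bounds

In this appendix $c$ and $C$ are absolute constants, and other new symbols are local. The inner levels are deterministic and are ignored by $f$.

### B.1. The Hard Instance

Fix a smooth nondecreasing gate $\Gamma$ that equals $0$ on $(-\infty,\frac18]$ and $1$ on $[\frac14,\infty)$. Let $r:\mathbb R^D\to\mathbb R^D$ be the identity multiplied by a fixed smooth radial cutoff, so that $r(v)=v$ for $\|v\|\le2$ and $r(v)=0$ for $\|v\|\ge3$. Then $\|r\|\le3$, and its first two derivatives are bounded independently of $D$. Define

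$$\psi(u)=\begin{cases}\frac38-u&u\le\frac14,\\2(\frac12-u)_+^2&u\ge\frac14,\end{cases}\qquad Q(v)=\begin{cases}2(\|v\|-1)_+^2&\|v\|\le2,\\\|v\|^2-2&\|v\|\ge2,\end{cases}$$

and the link cost $\chi(g,u)=4(1-g)+g\psi(u)$. On $[-3,3]$ we have $0\le\psi\le4$ and $\psi\le4\psi'^2$. Also $\|\nabla Q\|^2\ge4Q$. Set $A_0=1+8\sup\Gamma'$ and $\Lambda=A_0\sup\|\nabla r\|$.

Fix integers $M\ge1$ and $m\ge0$. Put $\lambda^2=\max\{m,1\}$ and $J=\lambda^2M$. The *secrets* $\theta_1,\dots,\theta_J$ are independent and uniform on $\{\pm D^{-1/2}\}^D$. Secret $i$ belongs to block $b=\lceil i/\lambda^2\rceil$.

**Primal chain.** For $w=(w_1,\dots,w_M)$ with $w_b\in\mathbb R^D$, let

$$U_b=\langle\theta_{b\lambda^2},r(w_b/\lambda)\rangle,\qquad s_1=1,\qquad s_b=\Gamma(U_{b-1}),$$

$$\Phi(w)=\lambda^2\sum_{b=1}^M\big[\chi(s_b^2,U_b)+\Lambda Q(w_b/\lambda)\big].$$

**Dual chains.** Block $b$ has variables $y_{b,1},\dots,y_{b,2m}\in\mathbb R^D$. When $s_b>0$, put

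$$v_{b,j}=y_{b,j}/s_b,\qquad u_{b,j}=\langle\theta_{(b-1)m+\min\{j,m\}},r(v_{b,j})\rangle,\qquad u_{b,0}=1,$$

$$E_b=\sum_{j=1}^{2m}\big[\chi(\Gamma(u_{b,j-1}),u_{b,j})+\Lambda Q(v_{b,j})\big]+\psi(U_b)\sum_{j=m+1}^{2m}\big(1-\Gamma(u_{b,j})\big).$$

Define $H(w,y)=\Phi(w)-\sum_bs_b^2E_b$. At $s_b=0$, the term $s_b^2E_b$ takes its limiting value $\Lambda\sum_j\|y_{b,j}\|^2$. If $m=0$, then $H=\Phi$.

**Samples.** Fix $a\in(0,1]$. A sample consists of vectors $\xi_1,\dots,\xi_J\in\{\pm D^{-1/2}\}^D$. Each coordinate of $\xi_i$ independently agrees with that of $\theta_i$ with probability $(1+a)/2$, so $\mathbb E\xi_i=a\theta_i$. Set

$$\widehat H(w,y;\xi)=H(w,y)+\sum_{i=1}^J\pi_i\langle\xi_i/a-\theta_i,r_i\rangle.$$

To define $\pi_i$ and $r_i$, let $X_b=\sum_{b'\ge b}\Gamma(2U_{b'})^2$.

- If $m=0$ and $i=b$, then $r_i=r(w_b)$ and $\pi_i=-s_b^2[1-\Gamma(X_b)]$.
- If $m\ge1$ and $i=(b-1)m+j$ with $1\le j\le m$, then $r_i=r(v_{b,j})$ and
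$$\pi_i=s_b^2\,\Gamma(u_{b,j-1})\Big[1-\Gamma\Big(X_b+\sum_{j'\ge j}\Gamma(2u_{b,j'})^2\Big)\Big].$$

Terms with $s_b=0$ are zero. By construction, $\mathbb E\widehat H=H$.

### B.2. Analytic Properties

**Lemma B.1.** *There is an absolute $C_0\ge1$ such that $\Phi$ and $H$ are $C_0$-smooth. Whenever all $\|\xi_i\|\le1$, the function $\widehat H-H$ is $(C_0/a)$-Lipschitz and $(C_0/a)$-smooth.*

*Proof.* Differentiate along a line with unit direction $(\dot w,\dot y)$, taking second derivatives almost everywhere. We have $|\dot U_b|\le C\|\dot w_b\|/\lambda$ and $|\ddot U_b|\le C\|\dot w_b\|^2/\lambda^2$, and the same bounds hold for $s_{b+1}$. This proves the claim for $\Phi$.

For the remaining terms, temporarily replace $s_b$ by $s=s_b+\iota$, with $0<\iota\le1$. Put $\dot w_0=0$ and

$$\rho_{b,j}=\|\dot y_{b,j}\|+(\|\dot w_{b-1}\|+\|\dot w_b\|)/\lambda.$$

Since $m\le\lambda^2$, we have $\sum_{b,j}\rho_{b,j}^2\le C$. For $v=y_{b,j}/s$,

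$$\dot v=(\dot y_{b,j}-v\dot s)/s,\qquad\ddot v=-(2\dot v\dot s+v\ddot s)/s.$$

Both $r(v)$ and $Q(v)-\|v\|^2$ are constant outside the ball of radius $3$. They are therefore bounded, with first derivatives at most $C\rho_{b,j}/s$ and second derivatives at most $C\rho_{b,j}^2/s^2$.

The terms of $s^2E_b$ indexed by $j$ thus have second derivative at most $C(\rho_{b,j-1}^2+\rho_{b,j}^2)$ in absolute value, where $\rho_{b,0}=0$. Summing gives the bound for $H$.

Next, let $X$ be the argument of the cutoff in $\pi_i$. It has the form $\sum_ko_k^2$ with $0\le o_k\le1$, and the cutoff varies only where $X\le1$. There, Cauchy–Schwarz and the preceding bounds give $|\dot X|\le C/s$ and $|\ddot X|\le C/s^2$. The factor $s^2$ then bounds both derivatives of $\pi_i$ by $C$, and both derivatives of the $i$-th noise term by $C/a$.

These bounds are uniform in $\iota$. They survive the pointwise limit $\iota\to0$, because $C$-smoothness of a function $h$ is equivalent to convexity of both $\frac C2\|\cdot\|^2\pm h$.

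Finally, $\Gamma(u)>0$ implies $\Gamma(2u)=1$. Hence $\pi_i\ne0$ forces $\pi_{i'}=0$ for all $i'<i$, so at most one weight is nonzero at any point. Each $\pi_i$ is differentiable and has a fixed sign, so its gradient vanishes at its zeros. The same holds for the $i$-th noise term, which is $\pi_i$ times a bounded function. A comparison of gradients at two points therefore involves at most two noise terms. $\square$

**Lemma B.2.** *The following properties hold.*

1. $\max_yH(w,y)=\Phi(w)$, *and* $\Phi-H\le24m\|\nabla_yH\|^2$.
2. $\Phi\ge0$, $\Phi(0)\le4J$, *and* $H(0,0)\ge-12m$.
3. *If $U_M(w)<\frac14$, then $\|\nabla\Phi(w)\|\ge\lambda/\sqrt2$.*

*Proof.* The gradient of $E_b$ in $v=v_{b,j}$ has the form $-A_j\nabla r(v)\theta+\Lambda\nabla Q(v)$, where $\theta$ is the secret of that link. Each link cost is nonincreasing in its gate, so

$$\Gamma(u_{b,j-1})|\psi'(u_{b,j})|\le A_j\le A_0,$$

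and $A_j=0$ when $u_{b,j}\ge\frac12$. We claim that

$$\|-A_j\nabla r(v)\theta+\Lambda\nabla Q(v)\|^2\ge\tfrac12\big(A_j^2+\Lambda^2\|\nabla Q(v)\|^2\big).\tag{7}$$

There are three cases.

- If $\|v\|\le1$, then $\nabla r$ is the identity and $\nabla Q=0$.
- If $1<\|v\|\le2$, then $\nabla r$ is still the identity. Either $A_j=0$, or the cosine between $\theta$ and the radial vector $\nabla Q$ is at most $\frac12$.
- If $\|v\|>2$, then $\Lambda\|\nabla Q\|\ge4\Lambda$. This is at least four times both $A_j$ and the norm of the first term.

Each case gives (7).

We have $E_b\ge0$, with equality when every $v_{b,j}$ equals its secret. If all $u_{b,j}\ge\frac14$, the part of $E_b$ without $Q$ equals $\sum_j\psi(u_{b,j})\le4\sum_jA_j^2$. Otherwise, the first $j$ with $u_{b,j}<\frac14$ has $A_j\ge1$, while that part of $E_b$ is at most $12m$.

In both cases, (7) gives $E_b\le24m\|\nabla_vE_b\|^2$. Multiplying by $s_b^2$ proves the required inequality for this block. If $s_b=0$, the block is a quadratic and the inequality is immediate. This proves Part 1.

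Part 2 follows from $0\le\chi\le4$, because $s_b=0$ at the origin for $b>1$. For Part 3, the first $b$ with $U_b<\frac14$ has $s_b=1$. The gradient $\lambda^{-1}\nabla_{w_b}\Phi$ has the form in (7), with coefficient at least $1$. $\square$

### B.3. Coupling and Scaling

Put $\kappa_0=\kappa/(1440C_0)$, and first suppose $\kappa_0\ge1$. Choose

$$k=a\kappa_0,\qquad m=\lfloor k\rfloor,\qquad\nu=4C_0\max\{1,1/k\},\qquad\gamma^2=\min\{\kappa_0,1/a\}.$$

Then $\gamma\ge1$, $\nu\gamma^2=4C_0/a$ and $\gamma^2\lambda^2\ge\kappa_0/2$. Determine $\alpha,\beta>0$ and $M$ by

$$\frac\alpha{\beta^2}=\frac a{10C_0},\qquad\frac\alpha\beta=\frac{8\epsilon}{\gamma\lambda},\qquad M=\Big\lfloor\frac\Delta{24\alpha\lambda^2}\Big\rfloor.$$

The minimizing variable is $x$, the maximizing variable is $(w,y)$, and the sample objective is

$$\phi(x,(w,y);\xi)=\alpha\widehat H(w/\beta,y/\beta;\xi)-\frac{\alpha\nu}{2\beta^2}\|w-\gamma x\|^2.$$

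If $\kappa_0<1$, instead take $m=0$, $\gamma=1$ and $\phi=\alpha\widehat H(x/\beta;\xi)-\frac12\|y\|^2$, with the same formulas for $\alpha,\beta,M$.

In both cases $\alpha\le C\epsilon^2/(a\kappa)$ and $\lambda^2\le1+a\kappa$. Since $T\ge C_*\kappa$, this gives

$$J\ge caT-1.\tag{8}$$

**Lemma B.3.** *Suppose $M\ge1$ and $a\ge C/n$. The instance satisfies Assumptions 3.1–3.4 with $L=1$, and its noise is bounded by $\sigma$. Moreover, $\|\nabla\mathcal L(x)\|\ge4\epsilon$ whenever $U_M(\gamma x/\beta)<\frac14$.*

*Proof.* Suppose $\kappa_0\ge1$. The smoothness of each sample is at most

$$\frac\alpha{\beta^2}\big(C_0+C_0/a+\nu(1+\gamma^2)\big)\le1.$$

The noise is at most $C_0\alpha/(a\beta)\le C\epsilon/(a\sqrt\kappa)\le\sigma$.

For the other properties, consider the unscaled objective $G=H(w,y)-\frac\nu2\|w-x\|^2$ and its value function $\mathcal M(x)$. Maximizing over $y$ gives $Z(w)=\Phi(w)-\frac\nu2\|w-x\|^2$, which is $\frac\nu2$-strongly concave.

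The function $E=\Phi-H$ is nonnegative and $2C_0$-smooth, so $\|\nabla E\|^2\le4C_0E$. By Lemma B.2,

$$\mathcal M-G\le\frac{\|\nabla Z\|^2}\nu+E\le\frac2\nu\|\nabla_wG\|^2+3E\le72k\|\nabla_{w,y}G\|^2.$$

After scaling, the coefficient is $72k\beta^2/\alpha=\kappa/2$, as required.

Next, $\mathcal M\ge\Phi\ge0$. Since $\|\nabla\Phi\|^2\le2C_0\Phi$, we also have $\mathcal M(0)\le\Phi(0)+\|\nabla\Phi(0)\|^2/\nu\le6J$. The $x$-gradient of $G$ vanishes at the origin. The quantity in Assumption 3.4 is therefore at most $\alpha(12J+12m)\le\Delta$.

Finally, the maximizer of $Z$ satisfies $\nabla\mathcal M(x)=\nu(w^*-x)=\nabla\Phi(w^*)$. Hence $\|\nabla\Phi(x)\|\le\frac54\|\nabla\mathcal M(x)\|$. When $U_M(x)<\frac14$, Lemma B.2 gives $\|\nabla\mathcal M(x)\|\ge\lambda/2$. Scaling multiplies this by $\alpha\gamma/\beta=8\epsilon/\lambda$.

If $\kappa_0<1$, the smoothness, noise and gradient bounds follow directly from Lemmas B.1 and B.2. The dual is a unit quadratic, and the initialization quantity is at most $3\alpha\Phi(0)\le\Delta$. $\square$

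### B.4. Information Properties

**Lemma B.4.** *Let $v$ be computed from at most $S$ independent noisy copies of one secret $\theta$, together with independent randomness. If $\|v\|\le3$ and $a^2S\le10^{-4}$, then*
$$\Pr\big(\langle\theta,v\rangle\ge\tfrac1{16}\big)\le e^{-D/20000}.$$

*Proof.* Compare with the law under which the copies are uniform and independent of $\theta$. Under that law, Hoeffding's inequality bounds the probability by $e^{-D/4608}$. The likelihood ratio has second moment at most $(1+a^2)^{SD}\le e^{D/10000}$. Apply Cauchy–Schwarz. $\square$

Let secret $i$ belong to block $b$. The *$i$-tests* of a point $(w,y)$ are the vectors $r(w_{b'}/\lambda)$ for $b'\ge b$, together with all $r(y_{b,j}/s_b)$ if $s_b>0$. They are determined by the point and by $\theta_1,\dots,\theta_{i-1}$.

Call the point *$i$-blind* if $\langle\theta_{i'},v\rangle<\frac1{16}$ for every $i'\ge i$ and every $i$-test $v$. Let $\widehat H^{(i)}$ be obtained from $\widehat H$ by setting $\theta_{i'}=0$ for $i'\ge i$ and $\xi_{i'}=0$ for $i'>i$.

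**Lemma B.5.** *At an $i$-blind point, $\widehat H$ and $\widehat H^{(i)}$ have the same value and gradient.*

*Proof.* Near the point, $X_b=0$ and $s_{b'}=0$ for all $b'>b$. Later blocks therefore involve neither secrets nor samples. Earlier blocks involve the secrets $i'\ge i$ only through the vanishing terms of $X_b$.

If $s_b=0$ at the point, the two functions differ by $O(s_b^2)$ nearby, which proves the claim. Suppose now that $s_b>0$, so that blindness persists in a neighborhood.

If $m=0$, the only remaining occurrence of $\theta_i$ in $H$ is $-s_b^2U_b$. The noise term contributes $+s_b^2U_b$, which cancels it.

If $m\ge1$, write $i=(b-1)m+j$. For all $j'\ge j$, both $\Gamma(u_{b,j'})$ and $\Gamma(2u_{b,j'})$ vanish. Thus later links have constant cost and zero noise, and earlier cutoffs do not involve the secrets $i'\ge i$. The two occurrences of $ms_b^2\psi(U_b)$ in $H$ cancel. The only remaining occurrence of these secrets in $H$ is $s_b^2\Gamma(u_{b,j-1})u_{b,j}$, which the noise contribution $-\pi_iu_{b,j}$ cancels.

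The same simplifications hold when these secrets are set to zero. The two functions therefore coincide near the point. $\square$

Partition the $\tau R$ local steps into consecutive *phases*. Say that the partition has *exposure $S$* if, during any phase, at most $S$ samples drawn in that phase can influence any one worker. These are its own samples and the samples from completed rounds.

**Lemma B.6.** *There are absolute $c_1,c_2>0$ with the following property. If $1\le S\le c_1n^2$, every partition of a successful protocol with exposure $S$ has at least $c_2T/\sqrt S$ phases.*

*Proof.* Take $a=1/(100\sqrt S)$, which meets the condition $a\ge C/n$ for small $c_1$. We show that at least $J$ phases are needed. This suffices by (8), since there is always at least one phase. We may assume $M\ge1$.

Suppose there are fewer than $J$ phases. Consider a censored execution that uses $\widehat H^{(i)}$ in place of $\widehat H$ during phase $i$. The other terms of $\phi$ contain no secrets.

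Fix a query in phase $i$. Condition on the protocol's randomness, the earlier secrets, and all noisy copies of those secrets. The query and its $i$-tests then depend only on a fixed set of at most $S$ copies of $\theta_i$. They are independent of all later secrets. By Lemma B.4, each blindness inequality fails with probability at most $e^{-D/20000}$.

The output of the censored execution is independent of $\theta_J$. The same bound therefore applies to the event $U_M(\gamma x_{\rm out}/\beta)\ge\frac14$.

The number of these events is polynomial in $D$. For large $D$, none occurs with probability at least $\frac12$. In that case, Lemma B.5 and induction over the queries show that the true and censored executions coincide. Lemma B.3 then gives $\mathbb E\|\nabla\mathcal L(x_{\rm out})\|\ge2\epsilon$, averaged over the secrets. The protocol fails for some fixed choice of them. $\square$

### B.5. Proof of the Lower Bounds in Theorem 3.6

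**Identical workers.** Put $S_*=\lfloor c_1n^2\rfloor$, which is at least $1$ because $n\ge C_*$.

If $\tau\ge S_*$, divide each round into $\lceil\tau/S_*\rceil$ phases. Lemma B.6 gives $2R\tau/S_*\ge c_2T/\sqrt{S_*}$, so $R\ge cTn/\tau$.

If $\tau<S_*$, use one phase per round. This gives $R\ge c_2T/\sqrt\tau$. It remains to prove $R\ge cTn/(N\tau)$ in this case.

- If $N\tau\ge S_*$, this follows from $n/(N\tau)\le C/\sqrt\tau$.
- Otherwise, group $\lfloor S_*/N\tau\rfloor$ rounds into each phase. Then $1+2RN\tau/S_*\ge c_2T/\sqrt{S_*}$, and $T\ge C_*n$ gives the claim.

Together with $R\ge1$, this proves (2).

**Heterogeneous workers.** The bound $R\ge cTn/(N\tau)$ follows from the identical case. To prove $R\ge cT$, take $a=1/100$, and let the owners of secret $i$ be the workers whose indices have the parity of $i$. If there are $N_i$ owners, give them the deterministic vector $\xi_i=(N/N_i)a\theta_i$, and give every other worker $\xi_i=0$. Since $N/N_i\le3$, Lemma B.1 applies. The average of the workers' functions $\widehat H$ is $H$.

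Suppose $R<J$. In round $i$ of a censored execution, answer the owners of secret $i$ using $\widehat H^{(i+1)}$, and answer the other workers using $\widehat H^{(i)}$.

Owners of secret $i$ have $\xi_{i+1}=0$, so their queries depend only on $\theta_1,\dots,\theta_i$. The others have $\xi_i=0$, so their queries depend only on $\theta_1,\dots,\theta_{i-1}$. Every query is thus independent of the secrets against which it is tested, and the output is independent of $\theta_J$.

The union bound and induction in Lemma B.6 again show that the protocol fails. Hence $R\ge\max\{1,J\}\ge cT$, which proves (3). $\square$
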